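# Constructing a POMDP from a PSR Is NP-Hard, Even with Stretched-Exponentially Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP can be converted in polynomial time to a linear predictive state representation (PSR) that is no larger. We show that the reverse conversion is NP-hard, even when a small POMDP exists and a much larger, inaccurate one would be accepted. Given a linear PSR with $q$ one-step tests, it is NP-hard to tell whether the environment has an exact POMDP with $O(q)$ states, or whether every POMDP with at most $2^{q^{1/3-\epsilon}}$ states has total variation error close to 1 under a given open-loop policy over a polynomial horizon. This separates the two representations as targets of learning. For a class of $n$-state environments, a PSR can be learned in polynomial time by counting triples. Learning a tabular POMDP of any size that is accurate under a specified policy takes superpolynomial time unless NP = RP, and time $2^{n^{\Omega(1)}}$ under the randomized exponential time hypothesis. The same gap in size holds for hidden Markov models when error is measured multiplicatively.

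---

Littman, Sutton and Singh (2001) proposed that the state of a controlled system be represented by predictions of future observations. They proved that every partially observable Markov decision process (POMDP) has a linear PSR of at most the same size. Their larger hope was that predictions would be easier to learn than hidden states, because predictions can be checked directly against data.

Well-conditioned PSRs are now known to be learnable by linear algebra. That does not establish an advantage for them. Hidden states might be recoverable from a learned PSR by some further computation. Finding the smallest POMDP could be hard while finding one a thousand times larger is easy, and adding states is a common remedy for local minima. Examples of small PSRs with no small POMDP do not settle the matter either, since they concern what can be represented. The real question is whether predictions are easier to learn *when the environment is a small POMDP*.

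We show that they can be, and that extra states do not remove the difficulty. Our environments have small exact POMDPs, and their PSRs can be estimated from three-step episodes. Yet, unless NP = RP, no efficient learner can always find a POMDP that imitates them under a specified policy, even if it is handed the exact PSR. Although $O(\log q)$ bits of hidden state suffice, it is hard to find a model that uses $q^{1/3-\epsilon}$ bits.

A small example shows the mechanism. Suppose that actions determine bits $b_1,\dots,b_m$, that each bit is cheap to track, and that a final action produces a signal with probability proportional to

$$\Big(\sum_j b_j-1\Big)^2=1-\sum_j b_j+\sum_{i\ne j}b_ib_j. \tag{1}$$

A PSR can use the right-hand side as it stands. A POMDP cannot subtract. It must sometimes signal when all the bits are 0 and never signal when exactly one is 1, so it seems to need to watch them all. But if the running parities $b_1\oplus\dots\oplus b_j$ are also cheap to track, then (1) can be rewritten as a sum of nonnegative terms, each involving at most four parities. A POMDP can then choose one term at random and track only that. We arrange for the running parities to be cheap precisely when a given system of quadratic equations has a solution. The PSR does not depend on the solution.

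Several lines of earlier work bear on the result. Spectral methods learn PSRs under conditioning assumptions (Boots et al., 2011; Hsu et al., 2012), and conditional queries suffice to learn any low-rank uncontrolled process (Liu & Moitra, 2024). These methods do not return hidden states. Siddiqi et al. (2010) raise the problem of recovering them, and it can be solved, wholly or partly, under rank assumptions on the hidden dynamics (Azizzadenesheli et al., 2016; Shaw et al., 2026). Gaps in representational power appear in Jaeger (2000) and Zhan et al. (2022). On the negative side, hardness from noisy parity (Mossel & Roch, 2005) affects both representations equally. The NP-hardness results we know concern fitting arbitrary data (Abe & Warmuth, 1992) or attaining an exact minimum size (Vavasis, 2009; Kiefer & Wachter, 2014). Pitt and Warmuth (1993) obtained arbitrary polynomial gaps for deterministic automata, but there the input is an incomplete sample, whereas ours is a complete model. The form of our gap follows the theorem of Atserias and Müller (2020) on resolution proofs. Making information usable only by holders of an NP witness is the idea behind witness encryption (Garg et al., 2013), though we need no cryptographic assumption.

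# 1 Predictive and Hidden-State Models

An environment has finite sets $\mathcal A$ of actions and $\mathcal O$ of observations. For a sequence $w=a_1o_1\cdots a_to_t$, let $P(w)$ be the probability of its observations when its actions are taken. Such a sequence is called a *history* when it describes the past and a *test* when it describes the future.

A *linear PSR* has tests $t_1,\dots,t_q$ whose prediction vector $p(h)=[P(t_i|h)]_i$ satisfies

$$P(ao|h)=p(h)m_{ao}^\top,\qquad P(ao|h)\,p(hao)=p(h)M_{ao}$$

for fixed vectors $m_{ao}$ and matrices $M_{ao}$. It is specified by these parameters and the initial vector. The *linear dimension* of the environment is the rank of the infinite matrix $[P(ht)]_{h,t}$.

A *POMDP* with $S$ states has an initial distribution and nonnegative $S\times S$ matrices $T^{ao}$, with $\sum_oT^{ao}$ stochastic for each $a$. The entry $T^{ao}_{ij}$ is the probability of observing $o$ and moving to state $j$ when $a$ is taken in state $i$.[1] A POMDP may be given as a table. It may also be given as a randomized circuit that initializes and updates $\log_2 S$ bits of memory and emits observations. A hidden Markov model (HMM) is a POMDP with one action.

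For a policy $\pi$, let $\pi(w)$ be the product of the probabilities with which it chooses the actions in $w$. The *error* of a model $\hat P$ under $\pi$ at horizon $H$ is the total variation distance

$$\tfrac12\sum_{|w|=H}\pi(w)\,|P(w)-\hat P(w)|.$$

A policy is *open-loop* if it ignores observations. Such a policy is given as a circuit that samples an action sequence.

**Theorem 1** *Fix $0<\epsilon<1/3$. Suppose we are given an exact linear PSR for an environment, with $q$ one-step tests, two observations and $\mathrm{poly}(q)$ actions, together with a horizon $H=\mathrm{poly}(q)$ and an open-loop policy $\pi$. It is NP-hard to distinguish the following cases.*

*(Yes) The environment has an exact POMDP with $O(q)$ states.*

*(No) Every POMDP with at most $2^{q^{1/3-\epsilon}}$ states has error at least $1-2^{-q^{1/3-\epsilon}}$ under $\pi$ at horizon $H$.*

To state the consequence for learning, let $\mathcal I$ consist of the empty sequence and all action–observation pairs, and let $U=[P(ij)]_{i,j\in\mathcal I}$. Call an environment *$n$-shallow* if $|\mathcal A||\mathcal O|\le n$, the rank of $U$ equals the linear dimension, and every nonzero singular value of $U$ is at least $1/n$. In such an environment, one-step histories and one-step tests already expose the whole predictive state. When PSR parameters are estimated, we clip their one-step predictions at zero and normalize them.

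**Theorem 2** *Let $\mathcal E_n$ be the class of $n$-shallow environments that have a POMDP with at most $n$ states.*

*(a) Given independent three-step episodes with uniformly random actions from an environment in $\mathcal E_n$, one can compute linear PSR parameters in time $\mathrm{poly}(n,H,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$, their error at horizon $H$ is at most $\epsilon$ under every policy.*

*(b) There is a constant $c>0$ for which the following task is hard. The input is an exact linear PSR for an environment in $\mathcal E_n$ and an open-loop policy $\pi$, each described in at most $n$ bits. With probability at least $2/3$, the output must be a POMDP with at most $2^{n^c}$ states whose error under $\pi$ at horizon $n$ is at most $0.99$. Unless NP = RP, no polynomial-time algorithm performs this task. Under the randomized exponential time hypothesis, none performs it in time $2^{n^c}$.*

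We use that hypothesis in the form that 3-SAT has no bounded-error randomized algorithm running in time subexponential in the number of variables. A learner holding the exact PSR can simulate any experiment, so part (b) also covers learning from data or conditional queries. For tables, the bound on the number of states is implied by the bound on time.

Our last result concerns uncontrolled processes.

**Theorem 3** *Fix $0<\epsilon<1/3$. Given a $q$-dimensional linear representation of an uncontrolled process on $\mathrm{poly}(q)$ symbols, it is NP-hard to distinguish the following cases.*

*(Yes) The process has an exact HMM with $O(q)$ states.*

*(No) Every HMM with at most $2^{q^{1/3-\epsilon}}$ states misstates the probability of some word of length $\mathrm{poly}(q)$ by more than a factor $2^{q^{1/3-\epsilon}}$.*

# 2 Proof of Theorems 1 and 3: Constructing an Environment from Equations

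We reduce from the NP-complete problem of solving quadratic equations over $\mathbb F_2$ in $\nu\ge1$ variables. With $z_0=1$, each equation has the form $\sum_{u,v=0}^{\nu}g_{uv}z_uz_v=0$.

The argument has four stages. We turn the equations into a question about matrix rank, build an environment and its PSR, construct a small POMDP from a solution, and rule out small POMDPs when there is no solution.

Throughout, $s\ge1$ is an integer parameter and $k=4s+3$. The lower bound will apply to POMDPs with at most $2^s$ states. For vectors or matrices over $\mathbb F_2$, the expression $\langle X,W\rangle$ denotes the sum of the entrywise products.

## 2.1 From equations to rank

Guruswami, Ren and Tang (2026) studied the hardness of finding a low-rank matrix in a space that contains one of rank one. We need a polynomial gap, so we give a proof, without claiming priority for the lemma. Its power-sum argument comes from the decoding of BCH codes (Peterson, 1960).

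**Lemma 1** *In time polynomial in $k$ and the size of the equations, one can construct a linear space $V$ of $N\times N$ matrices over $\mathbb F_2$, with $N=O(\nu^4k)$, having the following properties. If the equations are solvable, some $A\in V$ has $A_{11}=1$ and rank one. Otherwise, every $A\in V$ with $A_{11}=1$ has rank greater than $k$.*

**Proof:** Let $\mathbb K$ be the field with $2^{\nu+1}$ elements, with basis $\beta_0=1,\beta_1,\dots,\beta_\nu$ over $\mathbb F_2$. It can be constructed in deterministic polynomial time (Shoup, 1990). Put $I=(\nu+1)^2k$.

Index rows and columns by triples $(u,i,e)$ with $0\le u,e\le\nu$ and $0\le i\le I$, listing $(0,0,0)$ first. To a binary matrix $A$ associate the matrix over $\mathbb K$

$$\tilde A_{(u,i),(v,j)}=\sum_{e,e'}A_{(u,i,e),(v,j,e')}\,\beta_e\beta_{e'}.$$

It is obtained by multiplying $A$ on both sides by fixed matrices, so its rank is at most that of $A$.

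Let $V$ consist of those $A$ for which $\tilde A_{(u,i),(v,j)}$ depends only on $u$, $v$ and $i+j$, say $\tilde A_{(u,i),(v,j)}=\sigma_{uv}(i+j)$, and for which

$$\sigma_{00}(0)=A_{11},\qquad \sigma_{uv}(2i)=\sigma_{uv}(i)^2\quad(0\le i\le I), \tag{2}$$

$$\sigma_{u0}(i+1)=\sum_v\beta_v\sigma_{uv}(i),\quad \sigma_{u0}(i)=\sigma_{0u}(i),\quad \sum_{u,v}g_{uv}\sigma_{uv}(i)=0\quad(0\le i<I). \tag{3}$$

The last condition is imposed for every equation. Squaring is additive in $\mathbb K$, so all these conditions are linear over $\mathbb F_2$.

Given a solution $z$, put $\omega=\sum_v\beta_vz_v$, and let $\zeta_{(u,i,e)}$ be coordinate $e$ of $z_u\omega^i$. Then $A=\zeta\zeta^\top$ has $A_{11}=1$ and $\sigma_{uv}(i)=z_uz_v\omega^i$. It therefore lies in $V$.

Conversely, suppose that $A\in V$ has $A_{11}=1$ and rank at most $k$. Fix $u,v$. Define a linear functional $\lambda$ on polynomials of degree at most $2I$ over the algebraic closure $\overline{\mathbb K}$ by $\lambda(t^i)=\sigma_{uv}(i)$. By (2), $\lambda(\phi^2)=\lambda(\phi)^2$ whenever $\deg\phi\le I$.

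The first $k+1$ rows of $[\sigma_{uv}(i+j)]_{i,j\le I}$ are dependent. Hence some nonzero polynomial $\psi$ of degree at most $k$ satisfies $\lambda(\psi t^j)=0$ for $0\le j\le I$. The restriction of $\lambda$ to degree at most $I$ thus induces a functional on $\overline{\mathbb K}[t]/(\psi)$. Since $2k\le I$, the induced functional also commutes with squaring.

It follows that this functional vanishes on nilpotent elements, so it is a linear combination of evaluations at the distinct roots of $\psi$. Apply it to a polynomial that is 1 at one root and 0 at the others. This shows that each coefficient equals its own square, and so is 0 or 1. Consequently there is a set $\Theta_{uv}$ of at most $k$ elements with

$$\sigma_{uv}(i)=\sum_{\theta\in\Theta_{uv}}\theta^i\qquad(0\le i\le I),$$

where $0^0=1$.

Let $X^\theta_{uv}\in\mathbb F_2$ indicate whether $\theta\in\Theta_{uv}$. At most $I$ values of $\theta$ occur in all. By the invertibility of Vandermonde matrices, (3) holds separately at each of them:

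$$\theta X^\theta_{u0}=\sum_v\beta_vX^\theta_{uv},\qquad X^\theta_{u0}=X^\theta_{0u},\qquad \sum_{u,v}g_{uv}X^\theta_{uv}=0.$$

Because $\sigma_{00}(0)=1$, some $\theta$ has $X^\theta_{00}=1$. Set $z_v=X^\theta_{0v}$. The first identity with $u=0$ gives $\theta=\sum_v\beta_vz_v$. For general $u$ it then gives $X^\theta_{uv}=z_uz_v$, since the $\beta_v$ are independent over $\mathbb F_2$. The last identity says that $z$ solves the equations. □

## 2.2 The environment and its PSR

Let $m$ be the least integer greater than $2k$ for which $m+1$ is a power of two. Put $d=m(N+N^2)$ and $D=d^2$. A *configuration* is a pair $(W,x)$, where $W$ is a binary $d\times d$ matrix and $x\in\mathbb F_2^d$. The initial configuration is zero.

Inside $W$, designate $N\times N$ blocks $C_1,\dots,C_m$ and $1\times N^2$ blocks $y_1,\dots,y_m$, no two of which share a row or column. Let $G_1,\dots,G_{N^2}$ span $V^\perp$, and put $C_0=0$. Over $\mathbb F_2$, define

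$$\Delta_j(W)=C_j+C_{j-1}+\sum_l y_{j,l}G_l\qquad(1\le j\le m).$$

The linear map $W\mapsto(\Delta_1,\dots,\Delta_m)$ is onto, because the $C_j$ are free. If $A$ has rank $\rho$, then $\langle A,\Delta_j(W)\rangle=\langle X,W\rangle$ for a matrix $X$ of rank at most $2\rho+1$. We call the rank of $X$ the *rank* of this functional.

Let $b_j$ be the $(1,1)$ entry of $\Delta_j$, and let $n_j$ be the number of ones among its other entries. Over the integers, define

$$F(W)=\Big(\sum_jb_j-1\Big)^2+(2m-1)\sum_jn_j. \tag{4}$$

Let $\mathcal X$ consist of the zero matrix and the matrices $X$ for which $\langle X,W\rangle$ is an entry of some $\Delta_j$, or is $b_i\oplus b_j$ with $i<j$. A *feature* is a function

$$\chi_{X,u}(W,x)=(-1)^{\langle X,W\rangle+\langle u,x\rangle},$$

where $X\in\mathcal X$ and $u$ lies in the column space of $X$. By (1), $F$ is a linear combination of features. The number $q$ of features satisfies

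$$mN^2+\tbinom m2\ \le\ q\ \le\ 1+8mN^2+64\tbinom m2=O(\nu^8s^3).$$

Put $L=2m^2+mN^2$, $J=L+q$ and $\kappa=1/(4mJ)$. Then $J\le7q$ and $0\le\kappa F\le1$.

Finally, let $\mathcal Z$ be a multiset of configurations on which $(-1)^\ell$ has mean at most $1/(2q)$ in absolute value, for every nonzero linear functional $\ell$. Alon et al. (1992) construct such a multiset in time polynomial in $q$ and the number of bits in a configuration.

The observations are 0 and 1, and the actions are as follows.

| Action | Probability of observing 1 | Subsequent effect |
|---|---|---|
| `clear` | 0 | set $x$ to zero |
| `flip`$_i$ | 0 | flip $x_i$ |
| `add`$_j$ | 0 | add $x$ to column $j$ of $W$ |
| `load`$_z$, for $z\in\mathcal Z$ | 0 | set $(W,x)$ to $z$ |
| `probe`$_\chi$, for each feature $\chi$ | $\frac12+\frac1{2J}\chi(W,x)$ | set $(W,x)$ to zero |
| `read` | $\kappa F(W)$ | set $(W,x)$ to zero |

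The features are closed under these effects. The new value of $\chi_{X,u}$ is the old value of $\chi_{X,0}$ after `clear`, of $(-1)^{u_i}\chi_{X,u}$ after `flip`$_i$, and of $\chi_{X,u+Xe_j}$ after `add`$_j$. Here $Xe_j$ is column $j$ of $X$. After any other action the new value is a constant, and hence a multiple of $\chi_{0,0}=1$.

The observation probabilities are also linear in the features. The predictions of the $q$ tests (`probe`$_\chi$, 1) are an invertible linear transform of the features. These tests therefore form a linear PSR, and its rational parameters can be computed in polynomial time without solving the equations.

## 2.3 A solution gives a small POMDP

Call a function of $W$ *simple* if it takes values in $[0,4m]$ and is determined by at most four linear functionals, each of rank at most 7.

**Lemma 2** *If the equations are solvable, then $F$ is a sum of $L$ simple functions, and the environment has an exact POMDP with $O(q)$ states.*

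**Proof:** For any bits $c_0=0,c_1,\dots,c_l$, counting upward and downward changes gives

$$\sum_i(c_i\oplus c_{i-1})=c_l+2\sum_ic_{i-1}(1-c_i). \tag{5}$$

Take $A\in V$ of rank one with $A_{11}=1$. Put $c_j=\langle A,C_j\rangle$ and $\hat b_j=c_j\oplus c_{j-1}$. Since $A$ is orthogonal to every $G_l$, we have $\hat b_j=\langle A,\Delta_j\rangle$. Put $\delta_j=b_j\oplus\hat b_j$, $B=\sum_jb_j$ and $\hat B=\sum_j\hat b_j$. We split $F$ into three parts:

$$F=(\hat B-1)^2+\Big[(B-1)^2-(\hat B-1)^2+(2m-1)\sum_j\delta_j\Big]+(2m-1)\sum_j(n_j-\delta_j).$$

For the first part, write $w_j=c_{j-1}(1-c_j)$. By (5), $\hat B=c_m+2\sum_jw_j$. Considering the two values of $c_m$ gives

$$(\hat B-1)^2=(1-c_m)+\sum_j4c_mw_j+\sum_{i\ne j}4w_iw_j.$$

This is a sum of $m^2+1$ simple functions. It is the rewriting promised in the introductory example.

By (1), the second part equals

$$\sum_j(\hat b_j-b_j+\delta_j)+\sum_{i\ne j}(b_ib_j-\hat b_i\hat b_j+\delta_i+\delta_j).$$

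Each of these $m^2$ terms is zero when its $\delta$'s are zero, and lies in $[0,3]$ otherwise. Each is therefore simple.

For the third part, note that $\delta_j$ is the parity of the entries of $\Delta_j$ in the support of $A$, excluding position $(1,1)$. List those positions row by row, and let $c'_i$ be the parity of the first $i$ entries. The indicator matrix of the first $i$ positions has rank at most 3: it consists of some full rows of $A$ and one partial row, with one entry removed. So $c'_i$ is a functional of rank at most 7. By (5),

$$n_j-\delta_j=\sum_{(u,v):A_{uv}=0}(\Delta_j)_{uv}+\sum_i2c'_{i-1}(1-c'_i).$$

This has $N^2-1$ terms, and each remains simple after multiplication by $2m-1$. The three parts have at most $L$ terms in all. We pad the list with zeros.

A POMDP can track a functional $\langle X,W\rangle$ of rank at most 7 with eight bits. It stores the value itself and the values $\langle u,x\rangle$ for $u$ in a basis of the column space of $X$. Action `add`$_j$ changes the first bit by $\langle Xe_j,x\rangle$, which the other bits determine. The updates for the remaining actions are immediate.

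Our POMDP has $J$ modes, one for each simple function and one for each feature. Each mode tracks its own function using at most 32 bits. The mode is drawn uniformly at the start and afresh after every `probe` or `read`.

On `read`, the mode for a simple function $\phi$ emits 1 with probability $\phi(W)/(4m)$, and feature modes emit 0. On `probe`$_\chi$, the mode for $\chi$ emits $(1+\chi)/2$, and all other modes emit a fair bit. Every other action emits 0.

No informative observation occurs between the drawing of a mode and its use. The mode is therefore uniform given the history, and averaging over it gives exactly the probabilities in the table. There are at most $2^{32}J=O(q)$ states. □

## 2.4 Without a solution, small POMDPs fail

We present a matrix to the environment as a long sum of random rank-one matrices. To add $\xi\eta^\top$ to $W$, first use `clear` and `flip` actions to set $x=\xi$. Then take `add`$_j$ for every $j$ with $\eta_j=1$. The first group of actions depends only on $\xi$, and the second only on $\eta$.

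Let $R=8D^2$. For sequences $\boldsymbol\xi=(\xi_1,\dots,\xi_R)$ and $\boldsymbol\eta=(\eta_1,\dots,\eta_R)$ of vectors in $\mathbb F_2^d$, put $Y=\sum_r\xi_r\eta_r^\top$. The *script* for $(\boldsymbol\xi,\boldsymbol\eta,Z)$ adds these $R$ matrices in order, adds a matrix $Z$ column by column, and ends with `read`. From the zero configuration, it produces a final 1 with probability $\kappa F(Y+Z)$.

Say that a function $v$ has *width* $S$ if

$$v(\boldsymbol\xi,\boldsymbol\eta,Z)=\lambda\,\Phi(\xi_1)\Psi(\eta_1)\cdots\Phi(\xi_R)\Psi(\eta_R)\,\gamma(Z),$$

where $\lambda$ is a row vector, $\Phi(\xi)$ and $\Psi(\eta)$ are $S\times S$ matrices, $\gamma(Z)$ is a column vector, and all are nonnegative. In an $S$-state POMDP started in any state, the probability that a script ends in observation 1 has width $S$. Define

$$f(W)=\mathbb E\,v(\boldsymbol\xi,\boldsymbol\eta,W+Y),$$

with $\boldsymbol\xi$ and $\boldsymbol\eta$ uniform.

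The next lemma says that a model of small width can use only low-rank functionals of $W$. It is a matrix analogue of the decomposition of rectangles into nonnegative juntas by Göös et al. (2016).

**Lemma 3** *Suppose $v$ has width at most $2^s$ and takes values in $[0,1]$. Then there are finitely many nonnegative functions $g_\tau$ and linear spaces $\mathcal L_\tau$ of binary $d\times d$ matrices with the following properties. Every matrix in $\mathcal L_\tau$ has rank at most $k$, each $g_\tau$ is constant on cosets of $\mathcal L_\tau^\perp$, and*

$$\Big|f(W)-\sum_\tau g_\tau(W)\Big|\le2^{1-D}\quad\text{for every }W.$$

**Proof:** Expand the matrix product over the sequence $\tau$ of indices following its $2R$ square factors. This writes $v$ as a sum of at most $2^{2sR}$ nonnegative terms

$$v_\tau=h(Z)\prod_r\alpha_r(\xi_r)\beta_r(\eta_r),$$

whose factors depend on $\tau$. Discard terms that vanish identically, and rescale so that each $\alpha_r$ and $\beta_r$ has maximum 1. Then $h\le1$, because $v_\tau\le v\le1$ at every input.

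Write a bar for a uniform average, and put $\rho_\tau=\prod_r\bar\alpha_r\bar\beta_r$. Averaging $v$ over all its inputs gives

$$\sum_\tau\rho_\tau\bar h\le1. \tag{6}$$

Let $\mu$ be the law of $Y$ when the $\xi_r$ and $\eta_r$ are independent with probabilities proportional to $\alpha_r$ and $\beta_r$. The contribution of $\tau$ to $f$ is

$$f_\tau(W)=\rho_\tau\sum_Y\mu(Y)h(W+Y)\le\rho_\tau.$$

Call $\tau$ *rare* if $\rho_\tau\le2^{-(k-1)R/2}$. Since $k-1=4s+2$, the rare terms contribute at most $2^{-R}$ in total, and we discard them.

Fix a remaining $\tau$. Under its product distribution, let $c_r(X)=\mathbb E(-1)^{\xi_r^\top X\eta_r}$. The Fourier coefficients of $\mu$ are $\hat\mu(X)=\prod_rc_r(X)$. Call $X$ *heavy* if $|\hat\mu(X)|\ge e^{-2D}$, and let $\mathcal L_\tau$ be the span of the heavy matrices.

To bound the ranks in this span, put

$$\partial(X)=\sum_r(1-|c_r(X)|).$$

The quantity $(1-|c_r(X)|)/2$ is the probability that $\xi_r^\top X\eta_r$ differs from its more likely value. A union bound therefore gives $\partial(X+X')\le\partial(X)+\partial(X')$.

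A heavy matrix has $\partial(X)\le2D$, since $1-t\le-\ln t$. Every $X\in\mathcal L_\tau$ is a sum of at most $D$ heavy matrices, so $\partial(X)\le2D^2$. Thus $|c_r(X)|\ge1/2$ for at least $R/2$ values of $r$.

After changes of basis, the kernel $(-1)^{\xi^\top X\eta}$ is the tensor product of an all-ones matrix and a Hadamard matrix of order $2^{\operatorname{rank}X}$. Its operator norm with respect to uniform measure is $2^{-\operatorname{rank}X/2}$. (This is Lindsey's lemma.) Since $\alpha_r^2\le\alpha_r$ and $\beta_r^2\le\beta_r$,

$$|c_r(X)|\le\big(2^{\operatorname{rank}X}\,\bar\alpha_r\bar\beta_r\big)^{-1/2}.$$

If some $X\in\mathcal L_\tau$ had rank greater than $k$, we would have $\bar\alpha_r\bar\beta_r\le2^{-(k-1)}$ for at least $R/2$ values of $r$. Then $\tau$ would be rare. So all ranks in $\mathcal L_\tau$ are at most $k$.

Let $\mu'$ be obtained by averaging $\mu$ over cosets of $\mathcal L_\tau^\perp$, and put

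$$g_\tau(W)=\rho_\tau\sum_Y\mu'(Y)h(W+Y).$$

This function is nonnegative and constant on those cosets. Averaging deletes exactly the Fourier coefficients outside $\mathcal L_\tau$, none of which is heavy. By Fourier inversion, $|\mu-\mu'|\le e^{-2D}$ pointwise. Hence $|f_\tau-g_\tau|\le2^De^{-2D}\rho_\tau\bar h$. By (6), these errors total at most $2^{-D}$. Adding the rare terms proves the lemma. □

Let $\mathcal W_0$ be the space of matrices $W$ for which every $\Delta_j$ is zero. For $1\le j\le m$, let $\mathcal W_j$ be the coset on which $b_j=1$ and all other entries of $\Delta_1,\dots,\Delta_m$ are zero. Then $F=1$ on $\mathcal W_0$, and $F=0$ on each $\mathcal W_j$ with $j\ge1$. This is the unique-disjointness pattern used in lower bounds on nonnegative rank (Fiorini et al., 2015). Write $f_j$ for the average of $f$ over $\mathcal W_j$.

**Lemma 4** *If the equations have no solution and $v$ is as in Lemma 3, then*

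$$f_0\le\sum_{j=1}^mf_j+(m+1)2^{1-D}.$$

**Proof:** By Lemma 3 and nonnegativity, it suffices to find, for each $\tau$, one $j\ge1$ such that $g_\tau$ has the same average on $\mathcal W_j$ as on $\mathcal W_0$.

Take $X\in\mathcal L_\tau\cap\mathcal W_0^\perp$. There are unique matrices $A_1,\dots,A_m$, depending linearly on $X$, with $\langle X,W\rangle=\sum_j\langle A_j,\Delta_j(W)\rangle$. Put $A_{m+1}=0$.

The block of $X$ in the position of $C_j$ is $A_j+A_{j+1}$. Its block in the position of $y_j$ is the row $[\langle A_j,G_l\rangle]_l$, which is zero exactly when $A_j\in V$. All other entries are zero. The blocks share no rows or columns, so

$$\sum_j\operatorname{rank}(A_j+A_{j+1})+\#\{j:A_j\notin V\}=\operatorname{rank}X\le k. \tag{7}$$

By telescoping, every $A_j$ has rank at most $k$. Lemma 1 then shows that $(A_j)_{11}=1$ forces $A_j\notin V$. By (7), the vector $((A_j)_{11})_{j\le m}$ has at most $k$ ones.

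As $X$ varies, these vectors form a binary linear code. A random word of such a code has expected weight equal to half the number of coordinates that are not identically zero. There are thus at most $2k<m$ such coordinates. Choose $j$ outside them.

Every $X\in\mathcal L_\tau\cap\mathcal W_0^\perp$ vanishes on $\mathcal W_j$, because its value there is $(A_j)_{11}$. Hence $\mathcal W_j\subseteq\mathcal W_0+\mathcal L_\tau^\perp$. So $\mathcal W_j$ is a translate of $\mathcal W_0$ by an element of $\mathcal L_\tau^\perp$, and the two averages of $g_\tau$ agree. □

We now define the policy $\pi$. In one *trial*, it chooses $j$ uniformly from $\{0,\dots,m\}$, chooses $W$ uniformly from $\mathcal W_j$, chooses $\boldsymbol\xi$ and $\boldsymbol\eta$ uniformly, and plays the script with $Z=W+Y$. The policy plays $t=8(s+2)(m+1)/\kappa$ trials with independent choices. It pads the sequence with `clear` to a fixed polynomial horizon $H$. It is open-loop and can be sampled in polynomial time.

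A trial ending in observation 1 is a *hit* if $j=0$ and a *false alarm* otherwise. A run *passes* if it has at least $s+2$ hits and no false alarm.

In the true environment there are no false alarms, and the number $\Gamma$ of hits is binomial with mean $8(s+2)$. The probability of failing is at most

$$2^{s+2}\,\mathbb E\,2^{-\Gamma}\le2^{s+2}e^{-4(s+2)}\le2^{-s-2}. \tag{8}$$

Suppose the equations have no solution, and consider any POMDP with at most $2^s$ states. It may carry memory from one trial to the next, but Lemma 4 applies from each of its states. Conditional on the earlier trials, therefore,

$$\Pr(\text{hit})\le\Pr(\text{false alarm})+2^{1-D}.$$

Consider a stake that starts at 1, doubles on a hit, and becomes zero on a false alarm. Its expectation grows by a factor of at most $1+2^{1-D}$ per trial.

Our parameters satisfy $d\ge30$, $s+2\le m<d$ and $1/\kappa\le2^{11}d^3$. Thus $t2^{1-D}\le1/2$, and the expected final stake is at most 2. By Markov's inequality,

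$$\Pr(\text{the POMDP passes})\le2^{-s-1}. \tag{9}$$

Together, (8) and (9) show that the POMDP has error at least $1-2^{-s}$.

Finally, choose $s=\nu^C$, where the integer $C$ satisfies $(8+3C)(1/3-\epsilon)<C$. Since $q=O(\nu^8s^3)$, we have $s\ge q^{1/3-\epsilon}$ for large $\nu$, which we can ensure by adding unused variables. The construction takes deterministic polynomial time, and Lemma 2 supplies the Yes case. Theorem 1 follows.

For Theorem 3, choose actions independently and uniformly, and treat each action–observation pair as an output symbol. Dividing the PSR matrices by $|\mathcal A|$ gives a $q$-dimensional representation of this process. If the equations are solvable, the POMDP of Lemma 2 becomes an HMM with $O(q)$ states.

Suppose instead that they are unsolvable, and that an HMM $\hat P$ with at most $2^s$ states is correct within a factor $2^s$ on all words of length at most $H$. Let $w$ be a script paired with the observations $0\cdots01$, and put

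$$v=2^{-s}|\mathcal A|^{|w|}\hat P(w).$$

Absorbing a factor $|\mathcal A|$ into the matrix of each symbol shows that $v$ has width at most $2^s$. Moreover,

$$2^{-2s}\kappa F(Y+Z)\le v\le\kappa F(Y+Z)\le1.$$

So $f_j=0$ for $j\ge1$, while $f_0\ge2^{-2s}\kappa>(m+1)2^{1-D}$. This contradicts Lemma 4 and proves Theorem 3.

# 3 Proof of Theorem 2: Learning the Two Representations

Part (a) is the spectral method of Boots et al. (2011) and Hsu et al. (2012). We include its analysis because we need accuracy under all policies, with no rank assumption on the hidden dynamics.

For an action–observation pair $e$, put $U_e=[P(iej)]_{i,j\in\mathcal I}$ and $M_e=U^+U_e$, where $U^+$ is the pseudoinverse. Let $x(w)=[P(wj)]_{j\in\mathcal I}$, so that $\|x(w)\|_\infty=P(w)$.

Since the rank of $U$ is the linear dimension, the rows of $[P(ht)]$ indexed by $\mathcal I$ span all its rows. Also, any combination of its rows is determined by the entries in the columns $\mathcal I$. It follows that $x(w)M_e=x(we)$.

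Write $M_w$ for the product of these matrices along $w$. For any row vector $y$ and nonempty $w$, we have $yM_w=\sum_i(yU^+)_i\,x(iw)$. Hence, for every policy and every length $t$,

$$\sum_{|w|=t}\pi(w)\|yM_w\|_\infty\le\beta\|y\|_\infty,\qquad\text{where }\beta=n(n+1). \tag{10}$$

Here we used $\|yU^+\|_1\le\beta\|y\|_\infty$ and $\sum_{|w|=t}\pi(w)P(iw)\le1$. The case $t=0$ is immediate.

Estimate $U$ and each $U_e$ by counting. Every action triple has probability at least $n^{-3}$, so Hoeffding's inequality gives any inverse-polynomial accuracy with polynomially many episodes. Delete the singular values of the estimate of $U$ that are below $1/(2n)$. For a sufficiently accurate estimate, the result $\hat U$ has the same rank as $U$, and its error in spectral norm has at most doubled.

For matrices of equal rank, Wedin (1973) gives

$$\|\hat U^+-U^+\|\le2\|\hat U^+\|\,\|U^+\|\,\|\hat U-U\|.$$

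So, in time polynomial in $n$, $1/\eta$ and $\log(1/\delta)$, we obtain estimates $\hat x_0$ and $\hat M_e$ of the initial vector $x_0$ and the matrices $M_e$. With probability at least $1-\delta$, their errors are at most $\eta$ in the supremum norm and its induced operator norm.

Put $\hat x(w)=\hat x_0\hat M_w$. Telescoping gives

$$\hat x(w)-x(w)=(\hat x_0-x_0)M_w+\sum_{w=hew'}\hat x(h)(\hat M_e-M_e)M_{w'}.$$

Let $E_t$ be the largest value of $\sum_{|w|=t'}\pi(w)\|\hat x(w)-x(w)\|_\infty$ over all policies and all $t'\le t$. Then $E_0\le\eta$, and (10) yields

$$E_t\le\beta\eta+tn\beta\eta(1+E_{t-1}).$$

For $\epsilon\le1$ and $\eta=\epsilon/(3H^2n\beta)$, induction gives $E_H\le\epsilon/H$.

The coordinate of $\hat x(hao)$ indexed by the empty sequence estimates $P(hao)$. Clip these estimates at zero and normalize them over $o$, using the uniform distribution if all are zero. The total variation error of this prediction, multiplied by $P(h)$, is at most $\sum_o\|\hat x(hao)-x(hao)\|_\infty$. Coupling the model to the environment one step at a time gives error at most $HE_H\le\epsilon$. This proves part (a).

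For part (b), we first check that the environment of Section 2.2 is shallow. Form the $|\mathcal Z|\times q$ matrix of feature values at the configurations in $\mathcal Z$. Its Gram matrix, divided by $|\mathcal Z|$, has ones on the diagonal and entries of magnitude at most $1/(2q)$ elsewhere. The feature matrix therefore has rank $q$, and its smallest singular value is at least $\sqrt{|\mathcal Z|/2}\ge\sqrt{q/2}$.

Each feature is a combination of at most two probe predictions, with coefficients of magnitude at most $2J$. The transform from predictions to features thus has norm at most $3J\sqrt q$. So the submatrix of $U$ with rows (`load`$_z$, 0) and columns (`probe`$_\chi$, 1) has $q$th singular value at least $1/(5J)$.

The same lower bound holds for $U$, while the linear dimension is at most $q$. The environment is therefore $n$-shallow whenever $n\ge\max(2|\mathcal A|,5J)$.

Now take a 3-SAT formula with $\nu_0$ variables and no repeated clauses. Convert it to quadratic equations in $\nu$ variables, with $\nu_0\le\nu\le\mathrm{poly}(\nu_0)$, and build the environment with $s=\nu$. Choose a constant $C$ so that $n=\nu_0^C$ exceeds the shallowness parameter, the horizon, the description lengths, and the state bound in Lemma 2. Pad the policy to horizon $n$. Set $c=1/(2C)$, so that $n^c=\sqrt{\nu_0}\le s$.

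Run the supposed algorithm for its allotted time. Reject unless it returns a POMDP with at most $2^{n^c}$ states. Otherwise simulate $\pi$ in that POMDP, with negligible sampling error, and accept if the run passes.

If the formula is satisfiable, the environment lies in $\mathcal E_n$. By (8), we accept with probability at least $\frac23(0.01-2^{-s})$, which exceeds $1/200$ for large $\nu_0$. If it is unsatisfiable, (9) bounds the acceptance probability by $2^{-s}$, whatever the algorithm returns. A constant number of repetitions decides satisfiability with bounded error.

A polynomial-time algorithm would thus give NP $\subseteq$ BPP, and hence NP = RP. An algorithm running in time $2^{n^c}$ would decide 3-SAT in time $2^{O(\sqrt{\nu_0})}$. This proves Theorem 2.

# 4 Conclusion

Unless NP = RP, the conversion from POMDPs to PSRs has no efficient inverse, even when the inverse may be very inaccurate under the specified policy and may use stretched-exponentially many states. We close with the scope of this result and the questions it leaves open.

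**Learnability.** The obstacle is neither a shortage of data nor the absence of a small POMDP, and it is not specific to local search. It comes from requiring the model to be expressed through nonnegative probabilities on hidden states. The result is a worst-case one, and is consistent with efficient recovery under further assumptions on the hidden dynamics.

**Behavior.** Our total variation bound uses a specially constructed policy. The learner is told that policy, and the PSR learned from random actions is accurate under it. We have not proved the same bound for uniformly random actions, or for HMMs in total variation at a polynomial horizon. Theorem 3 uses multiplicative error, which is sensitive to rare words.

**Compactness.** Each of our environments has an easily constructed POMDP with at most $2^q$ states, which stores the value of every feature. Unless NP = RP, the number of hidden bits that an efficient algorithm needs on these instances therefore lies between $q^{1/3-\epsilon}$ and $q$, although $O(\log q)$ bits suffice in the solvable case. We do not know whether the exponent $1/3$ can be raised to 1.

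## Footnotes

[1] Littman et al. (2001) let the observation depend on the action and the state reached. That is a special case of our convention. Conversely, recording the last observation in the state converts our convention to theirs, which at most doubles the number of states in Theorem 1. In Theorem 3, symbols are emitted on transitions.
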